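\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\defi{\stackrel{{\scriptscriptstyle\Delta}}{=}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\Z{{\cal Z}}
\def\X{{\cal X}}
\def\HH{{\cal H}}
\def\D{{\rm D}}
\def\I{\mathbb{I}}
\def\Tr{{\rm tr\,}}
\def\e{\varepsilon}
\def\w{\widehat}
\def\ww{\widetilde}
\def\oo{\bar}

\title{Minimal dimension of linear parabolic equations for investment problems with Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
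For a market of $n$ stocks with unobservable Gaussian appreciation rates, Dokuchaev (2005) expressed the optimal strategy through a linear parabolic equation in $n+1$ space variables. We determine how far this number can be reduced if the state may be any diffusion driven by the returns, with locally Lipschitz coefficients, and the terminal condition may be any Borel function. Assume that the Kalman gain is invertible and that the martingale method gives a non-constant optimal claim with a finite value and a positive multiplier. Then fewer than $n$ variables cause a loss of utility that is bounded away from zero. With $n$ variables the loss can be made arbitrarily small. It can be made zero if and only if the market coefficients satisfy explicit identities, which do not involve the utility and which fail for Ornstein--Uhlenbeck rates independent of the price noise. For large markets of independent identical stocks with stationary Ornstein--Uhlenbeck rates, we find the exact asymptotic value of $d$ variables for logarithmic utility and, under a weak signal scaling, for a class of bounded utilities.
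\end{abstract}

\section{Introduction}

We study the problem of Merton (1969), maximization of the expected utility of terminal wealth, for an investor who sees the prices of $n$ stocks but not their appreciation rates. The rates follow a linear It\^o equation, so their conditional mean $\w a(t)$ is given by the Kalman filter. Our question is how many state variables the investor has to keep.

Lakner (1998) represented the optimal strategy for this model as a conditional expectation. Brendle (2006) reduced the case of power utility to Riccati equations. For a general utility, Dokuchaev (2005) found the optimal wealth in the form $V(y(t),t)$, where $V$ solves a linear parabolic equation and $y(t)\in\R^{n+1}$ consists of $\w a(t)$ and the logarithm of the likelihood ratio. This equation is degenerate, since $n+1$ variables are driven by $n$ noises, and its terminal condition depends on one variable only. One may therefore hope for a smaller equation. When the unknown rates are constant in time, a heat equation in $n$ variables is indeed enough; see Karatzas and Zhao (2001) and, for recent regularity results with one stock, Souganidis and Zariphopoulou (2026). Mutual fund theorems give another kind of reduction (Schachermayer {\it et al} (2009), Dokuchaev (2014)). They limit the number of funds that are traded, but not the number of variables needed to compute the positions.

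Lower bounds for the dimension of a state belong to realization theory. Lindquist and Picci (1985) treat linear realizations of Gaussian processes. Lie algebraic methods were applied to exact filters by Brockett (1981) and Hazewinkel {\it et al} (1983), and to interest rate models by Bj\"ork and Svensson (2001). These results concern exact reproduction of a prescribed process by a linear or smooth system. In the investment problem only one scalar random variable has to be produced, it may be an indicator, and a good approximation is acceptable. We are not aware of earlier lower bounds for this problem.

We let the competing equation be generated by any $d$-dimensional diffusion with locally Lipschitz coefficients driven by the returns, and we allow any Borel terminal condition. Both may depend on the utility. If the Kalman gain is invertible and the optimization problem is non-trivial (Conditions \ref{cgain} and \ref{cU}), Theorem \ref{main} gives the following answer.
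\begin{itemize}
\item For $d<n$, the loss of utility is bounded away from zero, uniformly over all equations.
\item For $d=n$, the infimum of the loss is zero.
\item This infimum is attained only in an explicit exceptional family of markets, the same for all utilities. In all other markets the dimension $n+1$ from Dokuchaev (2005) is minimal.
\end{itemize}
We then measure the loss. For logarithmic utility, the best value in dimension $d\le n$ lies between the values of deterministic problems with $d-1$ and $d$ sensors (Theorem \ref{log}). This is asymptotically exact for independent identical stocks with stationary Ornstein--Uhlenbeck rates. In the same markets with weak signals, and for a class of bounded utilities that includes goal achieving, the restriction to $d$ variables acts in the limit as multiplication of the Sharpe ratio by $\sqrt{d/n}$ (Theorem \ref{large}).

The main step is a rigidity property of the event that the likelihood ratio exceeds a given level. As long as this event is undecided, its dependence on future returns determines all $n+1$ coordinates of $y(t)$. We combine this with a reflection of the noise, a device familiar from Lindvall and Rogers (1986), and with finite-dimensional sections of Wiener space as in Bouleau and Hirsch (1991). The constructions store quantized data in the digits of a real number, as Park {\it et al} (2020) do for narrow neural networks. Sensor scheduling goes back to Athans (1972); see also Baras and Bensoussan (1989). Its convex relaxation, the use of the information matrix, and approximation by fast switching are as in Le Ny {\it et al} (2008). Our contribution there is the link between sensors and the dimension of an arbitrary nonlinear state.

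\section{The model and definitions}

All prices are discounted, so we take the interest rate to be zero. The vector $\ww R(t)\in\R^n$ of cumulative returns and the vector $\ww a(t)\in\R^n$ of appreciation rates satisfy
\begin{equation}\label{model}
\begin{aligned}
d\ww R(t)&=\ww a(t)dt+\sigma(t)dw(t),\qquad \ww R(0)=0,\\
d\ww a(t)&=\alpha(t)[\delta(t)-\ww a(t)]dt+b(t)d\ww R(t)+\beta(t)dW(t),\qquad t\in[0,T].
\end{aligned}
\end{equation}
Here $w$ and $W$ are $n$-dimensional Wiener processes, $\ww a(0)$ is Gaussian with mean $m_0$ and covariance $\gamma_0$, and these three objects are independent. The $n\times n$ matrices $\sigma,\alpha,b,\beta$ and the vector $\delta$ are deterministic and continuous, and $\sigma(t)$ is invertible. We do not require $b$ to be small or $\beta$ to be invertible. Set
$$
C\defi\sigma^{-1},\qquad \Sigma\defi\sigma\sigma^\top,\qquad Q\defi\Sigma^{-1},\qquad w_*(t)\defi\int_0^tC(r)d\ww R(r).
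$$
Let $\F_t$ be the completed filtration of $\ww R$, or equivalently of $w_*$.

\subsubsection*{The filter and the risk neutral measure}

The term $b\,d\ww R$ in (\ref{model}) is an observed input and does not affect the filtering error. Hence the error covariance of $\w a(t)\defi\E\{\ww a(t)|\F_t\}$ solves
\begin{equation}\label{ric}
\dot\gamma=-\alpha\gamma-\gamma\alpha^\top+\beta\beta^\top-\gamma Q\gamma,\qquad\gamma(0)=\gamma_0.
\end{equation}
Set $A\defi-\alpha-\gamma Q$, $M\defi b\Sigma+\gamma$ and $G\defi MC^\top$. The Kalman gain is $MQ$. The process $y(t)\defi(\w a(t),\ell(t))$ is given by
\begin{equation}\label{y}
d\w a=(A\w a+\alpha\delta)dt+G\,dw_*,\qquad d\ell=(C\w a)^\top dw_*-\tfrac12|C\w a|^2dt,\qquad y(0)=(m_0,0);
\end{equation}
see Liptser and Shiryaev (2000), Chapter 10. (For $b=0$ these are the filter equations of Dokuchaev (2005). For $b\ne0$ the coefficients printed there differ, and we use those above.) Let $\phi(t,s)$ be the transition matrix of $A$.

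The innovation $\w w(t)\defi w_*(t)-\int_0^tC\w a\,dr$ is an $\F_t$-Wiener process under $\P$. Put $\oo\Z\defi e^{\ell(T)}$, and define $\P_*$ on $\F_T$ by $d\P_*/d\P=\oo\Z^{-1}$. Since $\w a$ is Gaussian, Novikov's condition holds on short intervals. Thus $\P_*$ is a probability measure equivalent to $\P$, and $w_*$ is a Wiener process under $\P_*$.

\begin{condition}\label{cgain}
The matrix $M(t)$ is invertible for $t\in(0,T]$.
\end{condition}

This holds if $b=0$ and either $\beta$ is invertible or $\gamma_0>0$. It also holds if $\gamma_0>0$ and $b$ is small.

\section{Problem statement and preliminary results}

Let $\w D\subseteq\R$ be a Borel set, let $U:\w D\to\R$ be a Borel function, and let $X_0$ be the initial wealth. We call an $\F_T$-measurable claim $\xi$ {\it feasible} if $\xi\in\w D$ a.s., $\E_*|\xi|<\infty$ and $\E_*\xi\le X_0$. Such a claim is replicated by a self-financing strategy with wealth $\E_*\{\xi|\F_t\}$; any surplus of initial wealth is left unused. The problem is
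\begin{equation}\label{problem}
\mbox{Maximize}\quad\E U(\xi)\quad\mbox{over feasible }\xi.
\end{equation}

\begin{condition}\label{cU}
There exist $\lambda>0$ and $F:(0,\infty)\to\w D$ such that $F(u)$ maximizes $uU(x)-\lambda x$ over $x\in\w D$ for every $u>0$. The claim $\w\xi\defi F(\oo\Z)$ is not a.s.\ constant, and
$$
\E_*|\w\xi|<\infty,\qquad\E_*\w\xi=X_0,\qquad\E|U(\w\xi)|<\infty.
$$
\end{condition}

These are Conditions 3.1 and 3.2 of Dokuchaev (2005), without the cases of a zero multiplier, a riskless optimum and an infinite value. The function $U$ need not be concave or continuous. Under Condition \ref{cU}, we have $\oo\Z U(\xi)\le\oo\Z U(\w\xi)+\lambda(\xi-\w\xi)$ for feasible $\xi$. Hence $\E U(\xi)$ is defined in $[-\infty,\infty)$, and the value of (\ref{problem}) is $J\defi\E U(\w\xi)$.

\subsection*{Equations of dimension $d$}

\begin{definition}\label{state}
A state of dimension $d\ge1$ is a solution $z(t)\in\R^d$, $t\in[0,T]$, of an equation
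\begin{equation}\label{z}
dz(t)=f(z(t),t)dt+g(z(t),t)dw_*(t)
\end{equation}
with non-random $z(0)$, where $f$ and $g$ are continuous, and locally Lipschitz in $z$ uniformly in $t$. We denote by $\X_d$ the set of feasible claims $\Phi(z(T))$, where $z$ is a state of dimension $d$ and $\Phi$ is a Borel function. Set
$$
J_d\defi\sup_{\xi\in\X_d}\E U(\xi).
$$
\end{definition}

The linear parabolic problem generated by (\ref{z}) is
\begin{equation}\label{pde}
\frac{\partial V}{\partial t}+\frac{\partial V}{\partial z}f+\frac12\Tr\Bigl\{\frac{\partial^2V}{\partial z^2}gg^\top\Bigr\}=0,\qquad V(z,T)=\Phi(z).
\end{equation}
A classical solution yields the wealth $V(z(t),t)$ and the strategy $\pi^\top=\frac{\partial V}{\partial z}gC$. Whatever notion of solution is used, the terminal wealth is $\Phi(z(T))$. So $J_d$ bounds the performance of all problems (\ref{pde}) in $d$ space variables. The choice $z=y$ shows that $\w\xi\in\X_{n+1}$.

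\subsection*{Reduction to a digital claim}

The next lemma lets us treat all utilities at once.

\begin{lemma}\label{digital}
Under Conditions \ref{cgain} and \ref{cU}, there exist $c>0$ and $k\in\R$ such that $\chi\defi\I_{\{\oo\Z>c\}}$ is not a.s.\ constant and the following holds. If $\xi_j$ are feasible and $\E U(\xi_j)\to J$, then $\P_*(\I_{\{\xi_j>k\}}\ne\chi)\to0$.
\end{lemma}

\section{Main results: the minimal dimension}

\begin{theorem}\label{main}
Let Conditions \ref{cgain} and \ref{cU} hold.
\begin{itemize}
\item[(i)] If $d<n$, then $J_d<J$. This remains true if $\Phi$ in Definition \ref{state} may depend on the whole path of $z$.
\item[(ii)] $J_n=J$. If $\w D$ is an interval and $U$ is bounded on its compact subsets, then it suffices to use smooth $f,g,\Phi$ that are bounded together with each of their derivatives.
\item[(iii)] The set $\X_n$ contains an optimal claim if and only if the matrix $N\defi b\Sigma$ is continuously differentiable and
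\begin{equation}\label{exc}
\alpha\delta=0,\qquad N=N^\top,\qquad\dot N+\alpha N+N\alpha^\top+\beta\beta^\top=NQN\qquad\mbox{on }[0,T].
\end{equation}
In this case one can take $z=\w a$.
\end{itemize}
\end{theorem}

The identities (\ref{exc}) involve neither the utility nor the prior $(m_0,\gamma_0)$. For $b=0$ they reduce to $\alpha\delta=0$ and $\beta=0$. This gives the following.

\begin{corollary}
Let $b=0$, let $\beta(t)$ be invertible for all $t$, and let Condition \ref{cU} hold. Then the least $d$ such that $\X_d$ contains an optimal claim is $n+1$, and the least $d$ such that $J_d=J$ is $n$.
\end{corollary}

Constant unknown rates satisfy (\ref{exc}), in agreement with Karatzas and Zhao (2001). There are also exceptional markets with $\beta\ne0$. An example is $n=1$, $\sigma=1$, $\delta=0$, constant $\alpha$ and $\beta$, and $b=\alpha+\sqrt{\alpha^2+\beta^2}$. Under (\ref{exc}), It\^o's formula removes the stochastic integral from the likelihood ratio, as it does for the filters of Bene\v s (1981).

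\begin{remark}{\rm
Condition \ref{cgain} cannot be omitted. If $b=-\gamma Q$, then $G=0$, the process $\w a$ is deterministic, and $\ell$ is a state of dimension one.}
\end{remark}

\begin{remark}{\rm
Theorem \ref{main} counts the variables that must be tracked, including the wealth if it is not a function of the others. It therefore also applies to feedback strategies found from a Bellman equation, provided that the closed loop system is a state. It does not bound the cost of computing $V$; for power utility, for example, the variables separate. The states constructed for (ii) have very large derivatives and are not proposed as a numerical method.}
\end{remark}

\section{Special cases}\label{special}

In this section $U(x)=\ln x$, $\w D=(0,\infty)$ and $X_0=1$, so that $J=\frac12\E\int_0^T|C\w a|^2dt$. Condition \ref{cgain} is not needed.

For $d\in\{0,\ldots,n\}$, let ${\cal P}_d$ be the set of measurable functions $\Pi(t)$ with values in symmetric matrices such that $0\le\Pi(t)\le I_n$ and $\Tr\Pi(t)=d$. Let $\gamma_\Pi$ be the solution with initial value $\gamma_0$ of
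\begin{equation}\label{ricP}
\dot\gamma_\Pi=(b-\alpha)\gamma_\Pi+\gamma_\Pi(b-\alpha)^\top+b\Sigma b^\top+\beta\beta^\top-(b\sigma+\gamma_\Pi C^\top)\Pi(b\sigma+\gamma_\Pi C^\top)^\top.
\end{equation}
This is the filtering error covariance for the observation $\int\Pi^{1/2}dw_*+\int(I_n-\Pi)^{1/2}dw'$, where $w'$ is an independent Wiener process. In particular, $\gamma_\Pi$ exists on $[0,T]$, and $0\le\gamma_\Pi(t)\le{\rm Cov}\,\ww a(t)$. Set
$$
K_d\defi\sup_{\Pi\in{\cal P}_d}\frac12\int_0^T\Bigl(\E|C\ww a|^2-\Tr(Q\gamma_\Pi)\Bigr)dt.
$$
Note that $K_n=J$.

\begin{theorem}\label{log}
For logarithmic utility and $1\le d\le n$, we have $K_{d-1}\le J_d\le K_d$.
\end{theorem}

Consider independent identical stocks with stationary rates. For scalars $\alpha>0$ and $v>0$, let
\begin{equation}\label{iso}
\sigma=I_n,\quad b=0,\quad\delta=m_0=0,\quad\alpha(t)=\alpha I_n,\quad\beta=\sqrt{2\alpha v}\,I_n,\quad\gamma_0=vI_n.
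\end{equation}
For $\rho\in[0,1]$, define a scalar function $e_\rho$ and a number $\kappa(\rho)$ by
$$
\dot e_\rho=2\alpha(v-e_\rho)-\rho e_\rho^2,\qquad e_\rho(0)=v,\qquad\kappa(\rho)\defi\frac12\int_0^T(v-e_\rho(t))dt.
$$

\begin{corollary}\label{coriso}
For logarithmic utility in the market (\ref{iso}),
$$
J=n\kappa(1),\qquad n\kappa\Bigl(\frac{d-1}n\Bigr)\le J_d\le n\kappa\Bigl(\frac dn\Bigr),\quad1\le d\le n.
$$
In particular, $J_d/J\to\kappa(\rho)/\kappa(1)$ if $n\to\infty$ and $d/n\to\rho$, with $\alpha,v,T$ fixed.
\end{corollary}

The stationary point of the equation for $e_\rho$ gives
$$
\lim_{T\to\infty}\frac{\kappa(\rho)}T=\frac v2\cdot\frac{\sqrt{1+2\rho v/\alpha}-1}{\sqrt{1+2\rho v/\alpha}+1}.
$$
Further,
\begin{equation}\label{kap}
2\kappa(\rho)=\rho\int_0^T\!\!\int_0^te^{-2\alpha(t-r)}e_\rho(r)^2\,dr\,dt.
\end{equation}
Since $e_\rho(t)$ is strictly decreasing in $\rho$ for $t>0$, we get $\rho\kappa(1)<\kappa(\rho)<\kappa(1)$ for $0<\rho<1$. Thus, in a large market, the best use of $\rho n$ variables is strictly better than keeping the Kalman filters of $\rho n$ stocks and discarding the other stocks.

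\section{Case of bounded utility in a large market}

We keep the model (\ref{iso}) with $\alpha$ and $T$ fixed, and take $v=\nu/\sqrt n$ for a fixed $\nu>0$. With this scaling the Sharpe ratio of the whole market stays bounded. Set
$$
\theta_1^2\defi\nu^2\int_0^T\frac{1-e^{-2\alpha t}}{2\alpha}dt.
$$
By the {\it Merton market with parameter} $\theta>0$ we mean one stock with known constant coefficients and Sharpe ratio $\theta/\sqrt T$. In that market $\ln\oo\Z$ is normal with variance $\theta^2$; its mean is $\theta^2/2$ under $\P$ and $-\theta^2/2$ under $\P_*$. Let $J^{\rm M}(\theta)$ be the corresponding value of (\ref{problem}).

\begin{theorem}\label{large}
Let $n\to\infty$, $d\le n$ and $d/n\to\rho\in(0,1]$. Let $\w D\subseteq[0,\infty)$, a bounded $U$, and $X_0$ be fixed, and let Condition \ref{cU} hold in the Merton market with parameter $\sqrt\rho\,\theta_1$. Then
$$
J_d\to J^{\rm M}(\sqrt\rho\,\theta_1).
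$$
\end{theorem}

An example with discontinuous $F$ is the goal achieving problem, where $\w D=[0,\infty)$, $U(x)=\I_{\{x\ge1\}}$ and $0<X_0<1$. Here $J^{\rm M}$ is given by the Neyman--Pearson lemma (cf.\ Kulldorff (1993)). If ${\cal N}$ is the standard normal distribution function, then the best probability of reaching the goal with $d$ variables tends to
$$
{\cal N}\bigl({\cal N}^{-1}(X_0)+\sqrt\rho\,\theta_1\bigr).
$$

\section{Appendix: Proofs}

\subsection*{Rigidity of the digital claim}

We work on the Wiener space of $w_*$ under $\P_*$. Let $\HH_s\defi L_2([s,T];\R^n)\subseteq\HH_0$. We write $\D$ for the Malliavin derivative and $\tau_u$ for the shift $w_*\mapsto w_*+\int_0^\cdot u\,dr$. A {\it quadratic} is an element $p$ of the sum of the Wiener chaoses of orders $0,1,2$. It satisfies
\begin{equation}\label{shift}
p\circ\tau_u=p+\langle\D p,u\rangle+q(u),
\end{equation}
where $q$ is a continuous non-random quadratic form that determines the component of order two. We call $q$ the leading form of $p$. If $q(u)\ne0$, write $w_*=w^\perp+\eta\int_0^\cdot u\,dr$, where $\eta$ is a non-degenerate normal variable independent of $w^\perp$. Given $w^\perp$, the variable $p$ is a polynomial of degree two in $\eta$ with leading coefficient $q(u)$. In particular, $p$ has no atoms.

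\begin{proposition}\label{sign}
Let quadratics $p_1,p_2$ have the same leading form $q\ne0$. If the events $\{p_1>0\}$ and $\{p_2>0\}$ agree a.s.\ and have probability in $(0,1)$, then $p_1=p_2$ a.s.
\end{proposition}

{\it Proof.} An event that is a.s.\ invariant under every $\tau_u$ has probability zero or one (Bogachev (1998), Section 2.5). Shifts are continuous in probability, and $\{u:q(u)\ne0\}$ is dense. So there is $u$ with $q(u)\ne0$ such that $\{p_1>0\}$ is not invariant under $\tau_u$. In the decomposition above, $p_1$ then changes sign as a function of $\eta$ for a set of $w^\perp$ of positive probability. For almost every such $w^\perp$, the polynomials $p_1,p_2$ have the same two roots and the same leading coefficient. Thus the Gaussian variable $p_1-p_2$ vanishes with positive probability, and hence a.s. $\Box$

\medskip
For $s<T$ and $x\in\R^{n+1}$, let $\ell^{x,s}$ be the value of $\ell(T)$ when the system (\ref{y}) starts from $x$ at time $s$. It is a polynomial in $x$ whose coefficients are quadratics in the increments of $w_*$ after $s$. Also, $\ell(T)=\ell^{y(s),s}$. Introduce the Volterra operator
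$$
(L_su)(t)\defi C(t)\int_s^t\phi(t,r)G(r)u(r)dr,\qquad u\in\HH_s.
$$
The shift $\tau_u$ adds $L_su$ to $C\w a$. Hence the leading form of $\ell^{x,s}$ does not depend on $x$ and equals
$$
q_s(u)=\langle L_su,u\rangle-\tfrac12\|L_su\|^2=\tfrac12\bigl(\|u\|^2-\|u-L_su\|^2\bigr).
$$
Under Condition \ref{cgain} we have $q_s\ne0$. Indeed, $L_s$ has spectral radius zero, so $I-L_s$ is invertible. If $q_s=0$, then $I-L_s$ is unitary. Then $L_s$ is normal and therefore zero, which contradicts the invertibility of $G$. It follows that $\ell^{x,s}$ and $\oo\Z$ have no atoms.

\medskip
{\it Proof of Lemma \ref{digital}.} For $u>0$ and $x\in\w D$, put
$$
\Psi(u,x)\defi[uU(F(u))-\lambda F(u)]-[uU(x)-\lambda x]\ge0.
$$
Then $\E_*\Psi(\oo\Z,\xi)\le J-\E U(\xi)$ for feasible $\xi$. Optimality of $F(u)$, and then of $F(u')$, gives
\begin{equation}\label{Psi}
\Psi(u,x)\ge u[U(F(u'))-U(x)]-\lambda[F(u')-x]\ge\lambda(u/u'-1)[F(u')-x]
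\end{equation}
for all $u'>0$. Taking $x=F(u)$, we see that $F$ is non-decreasing.

Choose $k$ such that $\w\xi$ falls strictly on each side of $k$ with positive probability and $F^{-1}(k)$ has at most one point. The last requirement excludes only countably many values. There is $c\in(0,\infty)$ with $F<k$ on $(0,c)$ and $F>k$ on $(c,\infty)$. Since $\oo\Z\ne c$ a.s., $\chi$ is not constant.

For $u\ne c$, let $u'=(u+c)/2$ and $\omega(u)\defi\lambda(u/u'-1)[F(u')-k]>0$. By (\ref{Psi}), $\Psi(u,x)\ge\omega(u)$ whenever $\I_{\{x>k\}}\ne\I_{\{u>c\}}$. Hence the $\P_*$-integral of $\omega(\oo\Z)$ over $\{\I_{\{\xi_j>k\}}\ne\chi\}$ tends to zero. As $\omega(\oo\Z)>0$ a.s., the probability of this event tends to zero. $\Box$

\medskip
With this $c$, define
$$
\chi^{x,s}\defi\I_{\{\ell^{x,s}>\ln c\}},\qquad O_s\defi\{x:0<\E_*\chi^{x,s}<1\},\qquad\Delta_s(x,x')\defi\P_*(\chi^{x,s}\ne\chi^{x',s}).
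$$
Since $\ell^{x,s}$ has no atoms, $x\mapsto\chi^{x,s}$ is continuous in $L_1$. So $O_s$ is open and $\Delta_s$ is continuous. Let $\varsigma$ be the first time at which the continuous martingale $\E_*\{\chi|\F_t\}$ reaches $\{0,1\}$. The martingale is constant after $\varsigma$. Hence
$$
\Omega_s\defi\{\varsigma>s\}=\{y(s)\in O_s\}\quad\mbox{a.s.}
$$

\begin{proposition}\label{ident}
Let $s<T$. Then $\P_*(\Omega_s)>0$, and $\Delta_s(x,x')>0$ whenever $x\in O_s$ and $x'\ne x$.
\end{proposition}

{\it Proof.} Suppose that $\P_*(\Omega_s)=0$. Then $\chi$ is $\F_s$-measurable. Take $u\in\HH_s$ with $q_0(u)=q_s(u)\ne0$, and let $p=\ell(T)-\ln c$. The shifts $\tau_{\pm u}$ preserve $\chi$, so $p\circ\tau_{\pm u}=p$ by Proposition \ref{sign}. Adding the two identities (\ref{shift}) gives $q_0(u)=0$, a contradiction.

Now let $x\in O_s$ and $\Delta_s(x,x')=0$. By Proposition \ref{sign}, $\ell^{x',s}=\ell^{x,s}$. Write $x'-x=(x_1,x_2)\in\R^n\times\R$, and put $h(t)=C(t)\phi(t,s)x_1$. If $\w a^{x,s}$ is the filter started from $x$ at time $s$, then
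$$
\ell^{x',s}-\ell^{x,s}=x_2+\int_s^Th^\top(dw_*-C\w a^{x,s}dt)-\tfrac12\|h\|^2.
$$
The variance of the right side is $\|(I-L_s^*)h\|^2$. Hence $h=0$, so $x_1=0$, and then $x_2=0$. $\Box$

\subsection*{The lower bound for $d<n$}

\begin{proposition}\label{rank}
Let $z_j$ be states with diffusion coefficients $g_j$, and let $\psi_j$ be Borel functionals such that $\e_j\defi\P_*(\psi_j(z_j(\cdot))\ne\chi)\to0$. For $t>0$, let $c_0(t)>0$ be the square of the least singular value of $\phi(0,t)G(t)$. Then, for every $s<T$,
$$
\I_{\Omega_s}\int_0^sc_0(t)\bigl[n-{\rm rank}\,g_j(z_j(t),t)\bigr]dt\to0\quad\mbox{in probability.}
$$
\end{proposition}

{\it Proof.} Let $\Pi_j(r)$ be the orthogonal projection of $\R^n$ onto the row space of $g_j(z_j(r),r)$. For $t\le T$, define $w_j^t$ by $w_j^t(0)=0$ and
$$
dw_j^t(r)=(2\Pi_j(r)-I_n)dw_*(r)\ \mbox{ for }r\le t,\qquad dw_j^t(r)=dw_*(r)\ \mbox{ for }r>t.
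$$
By L\'evy's theorem, $w_j^t$ is a Wiener process. Since $g_j\Pi_j=g_j$, the process $z_j$ also solves its equation with $w_*$ replaced by $w_j^t$. By pathwise uniqueness, $(z_j,w_j^t)$ has the same law as $(z_j,w_*)$. So the variable $\chi$ computed from $w_j^t$ differs from $\psi_j(z_j(\cdot))$ with probability $\e_j$. It therefore differs from $\chi$ with probability at most $2\e_j$.

Let $y_j=(\w a_j,\ell_j)$ solve (\ref{y}) with the noise $w_j^T$. The process $w_j^t$ agrees with $w_j^T$ up to time $t$. After $t$ it has the same increments as $w_*$, and these are independent of $\F_t$. Thus
$$
\E_*\Delta_t(y(t),y_j(t))\le2\e_j,\qquad t<T.
$$
The law of $y_j(t)$ does not depend on $j$. By Proposition \ref{ident}, $\Delta_t$ is bounded away from zero on every compact subset of $O_t\times\R^{n+1}$ that misses the diagonal. It follows that
\begin{equation}\label{close}
\I_{\Omega_t}|y(t)-y_j(t)|\to0\quad\mbox{in probability},\qquad t<T.
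\end{equation}

By (\ref{y}), $\w a(t)-\w a_j(t)=2\phi(t,0)\mu_j(t)$, where
$$
\mu_j(t)\defi\int_0^t\phi(0,r)G(r)(I_n-\Pi_j(r))dw_*(r).
$$
The integrands are uniformly bounded, so the fourth moments of $\mu_j(t)$ are uniformly bounded. Then (\ref{close}) gives $\E_*\int_0^{s\wedge\varsigma}|\mu_j|^2dt\to0$, and hence $\int_0^{s\wedge\varsigma}\mu_j^\top d\mu_j\to0$ in $L_2$. On $\Omega_s$, It\^o's formula yields, with the Frobenius norm,
$$
\int_0^s\|\phi(0,t)G(t)(I_n-\Pi_j(t))\|^2dt=|\mu_j(s)|^2-2\int_0^{s\wedge\varsigma}\mu_j^\top d\mu_j.
$$
The right side tends to zero in probability on $\Omega_s$. The integrand on the left is at least $c_0(t)\Tr(I_n-\Pi_j(t))$. $\Box$

\medskip
{\it Proof of Theorem \ref{main}(i).} Suppose that feasible claims $\Phi_j(z_j(\cdot))$, with states of dimension $d<n$, have expected utilities tending to $J$. By Lemma \ref{digital}, Proposition \ref{rank} applies to $\psi_j=\I_{\{\Phi_j>k\}}$. But the integral there is at least $(n-d)\int_0^sc_0\,dt>0$ for $0<s<T$, and $\P_*(\Omega_s)>0$. This is a contradiction. $\Box$

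\subsection*{Attainment for $d=n$}

A Borel map can raise dimension, so a count of variables does not settle this case. We use the following fact.

\begin{proposition}\label{slice}
Let $\zeta=(\zeta_1,\ldots,\zeta_n)$ and $\eta=(\eta_1,\ldots,\eta_{n+1})$ have components in the Malliavin--Sobolev space $\mathbb D^{1,2}$. Suppose that, on an event $\Omega'$, the derivatives $\D\zeta_i$ are linearly independent and $\eta=h(\zeta)$ for a Borel map $h$. Then the derivatives $\D\eta_i$ are linearly dependent a.s.\ on $\Omega'$.
\end{proposition}

{\it Proof.} Suppose not. Where both families are linearly independent, the matrices $\{\langle\D\zeta_i,u_j\rangle\}$ and $\{\langle\D\eta_i,u_j\rangle\}$ have ranks $n$ and $n+1$ for an open dense set of $(u_1,\ldots,u_{n+1})\in\HH_0^{n+1}$. By separability, one non-random tuple has this property on a subset of $\Omega'$ of positive probability. We may take it orthonormal.

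Fix the part of $w_*$ that is independent of the coordinates $\int_0^Tu_j^\top dw_*$. For almost every choice, $\zeta$ and $\eta$ become $W^{1,2}_{\rm loc}$ functions on $\R^{n+1}$ whose Jacobians are the two matrices above. (This is clear for smooth cylindrical variables, and it extends to $\mathbb D^{1,2}$ by Fubini's theorem.) For some choice there is a set $S\subset\R^{n+1}$ of positive Lebesgue measure on which $\eta=h(\zeta)$ and both Jacobians have full rank.

A Sobolev function coincides with a $C^1$ function, together with its gradient, outside a set of arbitrarily small measure (Evans and Gariepy (1992), Section 6.6). After reducing $S$, we may therefore assume that $\zeta$ and $\eta$ are $C^1$. In a small neighbourhood of a density point of $S$ that belongs to $S$, the map $\eta$ is injective. Hence $\zeta$ is injective on the part of $S$ in that neighbourhood. In suitable local $C^1$ coordinates, $\zeta$ is the projection $\R^{n+1}\to\R^n$. A measurable set on which this projection is injective has measure zero by Fubini's theorem. This is a contradiction. $\Box$

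\medskip
{\it Proof of Theorem \ref{main}(iii).} For symmetric $M=N+\gamma$, we have
$$
AM+MA^\top+MQM=-\alpha M-M\alpha^\top+NQN-\gamma Q\gamma.
$$
In view of (\ref{ric}), the identities (\ref{exc}) are equivalent to
\begin{equation}\label{excM}
\alpha\delta=0,\qquad M=M^\top,\qquad\dot M=AM+MA^\top+MQM.
\end{equation}
Put $\Gamma(t)\defi(M(t)^\top)^{-1}$ for $t>0$.

Suppose that (\ref{excM}) holds. Then $\dot M=A_1M+MA_1^\top$ with $A_1=A+MQ/2$, so $M(0)$ is invertible as well. We have $\dot\Gamma+\Gamma A+A^\top\Gamma=-Q$ and $\Gamma G=C^\top$. By It\^o's formula,
$$
\ell(T)=\frac12\w a(T)^\top\Gamma(T)\w a(T)-\frac12m_0^\top\Gamma(0)m_0-\frac12\int_0^T\Tr(MQ)dt.
$$
Thus $\w\xi$ is a function of $\w a(T)$ and belongs to $\X_n$.

Conversely, let $\Phi(z(T))\in\X_n$ be optimal. By Lemma \ref{digital}, $\chi=\psi(z(T))$ a.s.\ for a Borel function $\psi$. Fix $s\in(0,T)$.

{\it Step 1: $y(s)$ is a function of $z(s)$ on $\Omega_s$.} On an extension of the probability space, let $w'|_{[0,s]}$ be a conditionally independent copy of $w_*|_{[0,s]}$ given $z(s)$. Choose it so that the pair is independent of the increments of $w_*$ after $s$, and continue $w'$ with these increments. Then $w'$ is a Wiener process. Let $z'$ and $y'$ be the processes that it generates.

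We have $z'(s)=z(s)$, and so $z'(T)=z(T)$ by pathwise uniqueness. The two noises therefore give the same value of $\chi$, which means that $\Delta_s(y(s),y'(s))=0$ a.s. By Proposition \ref{ident}, $y'(s)=y(s)$ a.s.\ on $\Omega_s$. Hence, a.s.\ on $\Omega_s$, the conditional law of $y(s)$ given $z(s)$ is the point mass at $y(s)$. So $y(s)=\E_*\{y(s)|z(s)\}$ on $\Omega_s$.

{\it Step 2: the derivative of $y(s)$ is degenerate.} Apply Proposition \ref{rank} to a constant sequence. It shows that, a.s.\ on $\Omega_s$, the matrix $g(z(r),r)$ is invertible for a.e.\ $r\le s$. Choose $r_0$ such that $\Omega'\defi\Omega_s\cap\{\max_{t\le s}|z(t)|<r_0\}$ has positive probability. Cut off $f$ and $g$ outside the ball of radius $r_0$ to obtain bounded, globally Lipschitz coefficients $f_0,g_0$. The new solution $\zeta$ agrees with $z$ up to time $s$ on $\Omega'$.

By Nualart (2006), Theorem 2.2.1, the components of $\zeta(s)$ are in $\mathbb D^{1,2}$, and $\D_r\zeta(t)$, $t\ge r$, solves a linear homogeneous It\^o equation with bounded adapted coefficients and initial value $g_0(\zeta(r),r)$. Thus $\D_r\zeta(s)=Y(s)Y(r)^{-1}g_0(\zeta(r),r)$, where the fundamental matrix $Y$ is invertible. So the $\D\zeta_i(s)$ are linearly independent on $\Omega'$. By Step 1 and Proposition \ref{slice}, the derivatives of the components of $y(s)$ are linearly dependent on $\Omega'$.

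The derivative $\D_r\w a(s)=\phi(s,r)G(r)$, $r\le s$, is non-random, and its rows span an $n$-dimensional subspace of $\HH_0$. The component of $\D\ell(s)$ orthogonal to this subspace is a Gaussian element that vanishes on $\Omega'$. Hence it vanishes a.s. There is therefore a random vector $\eta$ such that
\begin{equation}\label{span}
\D\ell(s)=\sum_{i=1}^n\eta_i\D\w a_i(s)\quad\mbox{a.s.}
\end{equation}

{\it Step 3: the identities.} Differentiation of (\ref{y}) gives, as a column vector,
$$
\D_r\ell(s)=C(r)\w a(r)+G(r)^\top\int_r^s\phi(t,r)^\top C(t)^\top d\w w(t),\qquad r\le s.
$$
Insert this in (\ref{span}) and multiply by $(G(r)^\top)^{-1}$. Since $(G^\top)^{-1}C=\Gamma$, we obtain
\begin{equation}\label{key}
\Gamma(r)\w a(r)+\int_r^s\phi(t,r)^\top C(t)^\top d\w w(t)=\phi(s,r)^\top\eta.
\end{equation}
By continuity this holds for all $r\in(0,s]$. At $r=s$ it gives $\eta=\Gamma(s)\w a(s)$. Then (\ref{span}) implies
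$$
\D^2\ell(s)=\sum_{i,j}\Gamma_{ij}(s)\,\D\w a_j(s)\otimes\D\w a_i(s).
$$
Second derivatives are symmetric, so $\Gamma(s)$ and $M(s)$ are symmetric.

Under $\P$ we have $d\w a=[(A+MQ)\w a+\alpha\delta]dt+G\,d\w w$. Let $\ww\phi$ be the transition matrix of $A+MQ$. Applying $\E\{\cdot|\F_r\}$ to (\ref{key}), we get
$$
\Gamma(r)\w a(r)=\phi(s,r)^\top\Gamma(s)\Bigl[\ww\phi(s,r)\w a(r)+\int_r^s\ww\phi(s,t)\alpha(t)\delta(t)dt\Bigr].
$$
The Gaussian vector $\w a(r)$ is non-degenerate. Hence the last integral is zero, and
$$
M(s)=\ww\phi(s,r)M(r)\phi(s,r)^\top.
$$
Both statements hold for all $0<r<s<T$. Differentiating the first in $r$ and the second in $s$, we obtain (\ref{excM}) on $(0,T)$. It extends to $[0,T]$ by continuity. $\Box$

\subsection*{Construction of states}

Let $1\le d\le n$. A {\it schedule of rank $d$} consists of a finite partition $\{t_k\}$ of $[0,T]$ and a process $H(t)\in\R^{d\times n}$ with $HH^\top=I_d$. On $[t_{k-1},t_k)$ the matrix $H$ is constant and equals a Borel function of $B|_{[0,t_{k-1}]}$, where
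$$
B(t)\defi\int_0^tH(r)dw_*(r).
$$
Under $\P_*$, $B$ is a $d$-dimensional Wiener process. Let $\F^B_t$ be its filtration.

\begin{proposition}\label{code}
Let a schedule of rank $d$ be non-random. Let $\xi$ be an $\F^B_T$-measurable variable, and let $m$ be a continuous $\F^B_t$-adapted vector process. Then there are Borel functions $\Phi_j,p_j$ and $\F^B_t$-adapted states $z_j$ of dimension $d$, with coefficients in $C_b^\infty$, such that $\Phi_j(z_j(T))\to\xi$ in probability and $p_j(z_j(t),t)\to m(t)$ in measure $dt\times\P_*$.
\end{proposition}

{\it Proof.} Refine the partition to $0=t_0<\cdots<t_l=T$. Let $[\,\cdot\,]$ denote coordinatewise rounding to the nearest integer. For $h>0$, put $\iota_k=[h^{-1}(B(t_k)-B(t_{k-1}))]$. Take the partition fine, and then $h$ small. Then $\xi$ is close in probability to a function of $\iota_1,\ldots,\iota_l$, and $m$ is close in measure to a process that is a function of $\iota_1,\ldots,\iota_{k-1}$ on each $[t_{k-1},t_k)$. This follows from martingale convergence and approximation of Borel functions by continuous ones. It remains to construct a state whose value at each $t$ reveals, with probability close to one, all $\iota_i$ with $t_i\le t$.

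For an integer $\Lambda\ge2$, let $c_k=\sum_{i\le k}\Lambda^{-i}\iota_i$, and set
$$
z^\circ(t)\defi c_{k-1}+h^{-1}\Lambda^{-k}(B(t)-B(t_{k-1})),\quad t\in[t_{k-1},t_k),\qquad z^\circ(T)\defi c_l.
$$
For large $\Lambda$, with probability close to one, $h^{-1}|B(t)-B(t_{k-1})|+1\le\Lambda/8$ for all $k$ and all $t\in[t_{k-1},t_k]$. On this event and for $t_i\le t$, each coordinate of $\Lambda^iz^\circ(t)$ is within $1/4$ of the corresponding coordinate of the integer vector $\Lambda^ic_i$. Therefore
$$
\iota_i=[\Lambda^iz]-\Lambda[\Lambda^{i-1}z]
$$
for all $z$ in a fixed neighbourhood of $z^\circ(t)$. So it suffices to approximate $z^\circ(t)$ in probability for every $t$.

Let $\e>0$ be small. Choose a smooth $\varphi_k$ with values in $[0,1]$, supported in $(t_{k-1},t_k-\e)$ and equal to one on $[t_{k-1}+\e,t_k-2\e]$. Choose a smooth $\vartheta_k\ge0$, supported in $(t_k-\e,t_k)$, with integral $1/\e$. Take $z(0)=0$ and, on $[t_{k-1},t_k]$,
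$$
g(z,t)=h^{-1}\Lambda^{-k}\varphi_k(t)H(t),\qquad f_i(z,t)=-\vartheta_k(t)\sin(2\pi\Lambda^kz_i).
$$
These coefficients are in $C_b^\infty$. As $\e\to0$, the flow over $[t_k-\e,t_k]$ converges to $z\mapsto\Lambda^{-k}[\Lambda^kz]$. The convergence is locally uniform on the set where no coordinate of $\Lambda^kz$ is a half-integer. The point $z^\circ(t_k-)$ lies in this set a.s., and it is rounded to $c_k$. Induction on $k$ gives $z(t)\to z^\circ(t)$ in probability for every $t$. $\Box$

\medskip
{\it Proof of Theorem \ref{main}(ii).} Fix $\e>0$. We first find a claim $\xi$ with finitely many values, all in $\w D$, such that
\begin{equation}\label{strict}
\E_*\xi<X_0,\qquad\E U(\xi)>J-\e.
\end{equation}
Since $\w\xi$ is not constant, there is $x_0\in\w D$ with $x_0<X_0$. Replace $\w\xi$ by $x_0$ on a subset of $\{\w\xi>x_0\}$ of small positive probability. The resulting claim $\xi'$ satisfies (\ref{strict}). Divide a large square in the plane into small cells, and choose a point of the graph of $U$ in each cell that meets the graph. Replace $(\xi',U(\xi'))$ by the point chosen in its cell, and by $(x_0,U(x_0))$ outside the square. By integrability, (\ref{strict}) is preserved if the square is large and the cells are small.

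Apply Proposition \ref{code} to this $\xi$ with $H=I_n$, and round $\Phi_j$ to the nearest value of $\xi$. The probability of $\{\Phi_j(z_j(T))\ne\xi\}$ tends to zero under $\P_*$ and under $\P$. So (\ref{strict}) holds for $\Phi_j(z_j(T))$ when $j$ is large. Hence $J_n=J$.

For the last assertion, choose compact subsets of the finitely many level sets of $\Phi_j$ that carry almost all the mass of $z_j(T)$ under both measures. There is a smooth function that agrees with $\Phi_j$ on these sets, is constant outside a ball, and takes values in the convex hull of the range of $\xi$. Since $U$ is bounded on this hull, (\ref{strict}) is again preserved. $\Box$

\subsection*{The size of the loss}

For a schedule of rank $d$, let $\Pi=H^\top H$ and $m(t)\defi\E\{C(t)\ww a(t)|\F^B_t\}$. Every path of $\Pi$ belongs to ${\cal P}_d$. Apply the Kalman filter successively on the intervals of the partition, conditionally on the past of $B$. This shows that $\ww a(t)$ is conditionally Gaussian given $\F^B_t$, with covariance $\gamma_\Pi(t)$. Hence
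\begin{equation}\label{mK}
\frac12\E\int_0^T|m|^2dt=\frac12\E\int_0^T\bigl(|C\ww a|^2-\Tr(Q\gamma_\Pi)\bigr)dt\le K_d.
\end{equation}
The innovation $\w B(t)=B(t)-\int_0^tHm\,dr$ is an $\F^B_t$-Wiener process under $\P$. By the likelihood ratio formula (Liptser and Shiryaev (2000), Chapter 7),
\begin{equation}\label{ZB}
Z_B(t)\defi\E_*\{\oo\Z|\F^B_t\}=\exp\Bigl(\int_0^t(Hm)^\top dB-\frac12\int_0^t|Hm|^2dr\Bigr).
\end{equation}

\begin{proposition}\label{dual}
Let $d\le n$ and $\lambda>0$. Suppose that $\ww U(u)\defi\sup_{x\in\w D}\{uU(x)-\lambda x\}$ is finite and continuous on $[0,\infty)$. Then
$$
J_d\le\lambda X_0+\sup\E_*\ww U(Z_B(T)),
$$
where the supremum is over all schedules of rank $d$.
\end{proposition}

{\it Proof.} Let $\xi=\Phi(z(T))\in\X_d$ and $Z=\E_*\{\oo\Z|z(T)\}$. Then
$$
\E U(\xi)=\E_*ZU(\xi)\le\lambda X_0+\E_*\ww U(Z).
$$
Let $z_j$ be Euler approximations of (\ref{z}) with mesh tending to zero. By localization, $z_j(T)\to z(T)$ in probability. On each step choose $H$, by the Gram--Schmidt procedure, so that its row space contains that of $g=g(z_j(t_{k-1}),t_{k-1})$. Then $g\,dw_*=gH^\top dB$ on this step. By induction, we obtain a schedule of rank $d$ for which $z_j(T)$ is $\F^B_T$-measurable. Let $Z_j$ be the corresponding $Z_B(T)$.

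The variables $Z_j$ are uniformly integrable, so a subsequence has a weak limit $Z_\infty$ in $L_1(\P_*)$. For bounded continuous $\varphi$, we have $\E_*Z_j\varphi(z_j(T))=\E_*\oo\Z\varphi(z_j(T))$. Passing to the limit, we obtain $\E_*\{Z_\infty|z(T)\}=Z$. The function $\ww U$ is convex. By Jensen's inequality and weak lower semicontinuity of convex integral functionals,
$$
\E_*\ww U(Z)\le\E_*\ww U(Z_\infty)\le\sup_j\E_*\ww U(Z_j).\qquad\Box
$$

{\it Proof of Theorem \ref{log}.} For $\lambda=1$, we have $\ww U(u)=u\ln u-u$. By (\ref{ZB}) and (\ref{mK}),
$$
1+\E_*\ww U(Z_B(T))=\E\ln Z_B(T)=\frac12\E\int_0^T|Hm|^2dt\le K_d.
$$
Proposition \ref{dual} gives $J_d\le K_d$.

For the other inequality, note that $\{0\le\Pi\le I_n,\ \Tr\Pi=d-1\}$ is the convex hull of the orthogonal projections of rank $d-1$. By fast switching, every $\Pi\in{\cal P}_{d-1}$ is a weak-$*$ limit of piecewise constant functions $\Pi_j$ whose values are such projections. The functions $\gamma_{\Pi_j}$ are uniformly bounded and uniformly Lipschitz, and (\ref{ricP}) is affine in $\Pi$. Hence $\gamma_{\Pi_j}\to\gamma_\Pi$ uniformly. So, for $\e>0$, there is a non-random schedule of rank $d-1$ with
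\begin{equation}\label{near1}
\frac12\E\int_0^T|m|^2dt\ge K_{d-1}-\e.
\end{equation}
Apply Proposition \ref{code} to a truncation of $m$, and then truncate and smooth $p_j$. We get an $\F^B_t$-adapted state $z$ of dimension $d-1$ and a function $p\in C_b^\infty$ such that
\begin{equation}\label{near2}
\E\int_0^T|p(z(t),t)-m(t)|^2dt\le\e.
\end{equation}
(For $d=1$, no schedule or state is needed; take $p=m=C\E\ww a$.) Add one coordinate:
\begin{equation}\label{zeta}
d\zeta=p(z,t)^\top dw_*-\tfrac12|p(z,t)|^2dt,\qquad\zeta(0)=0.
\end{equation}
Since $p$ is bounded, $\E_*e^{\zeta(T)}=1$, and so $e^{\zeta(T)}\in\X_d$. Since $z$ is adapted to $\F^B_t$,
$$
\E\zeta(T)=\E\int_0^T\bigl(p^\top m-\tfrac12|p|^2\bigr)dt=\frac12\E\int_0^T\bigl(|m|^2-|p-m|^2\bigr)dt\ge K_{d-1}-2\e.\qquad\Box
$$

{\it Proof of Corollary \ref{coriso}.} For $\Pi\in{\cal P}_d$, the matrix $Y=\gamma_\Pi^{-1}$ satisfies $\dot Y=2\alpha Y-2\alpha vY^2+\Pi$. Put $u=n^{-1}\Tr Y$. Since $\Tr Y^2\ge nu^2$,
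$$
\dot u\le2\alpha u-2\alpha vu^2+d/n,\qquad u(0)=1/v.
$$
The function $1/e_{d/n}$ satisfies this relation with equality. By comparison, $\Tr\gamma_\Pi\ge n/u\ge ne_{d/n}$. Equality holds for $\Pi=(d/n)I_n$. Thus $K_d=n\kappa(d/n)$, and Theorem \ref{log} applies. $\Box$

\medskip
{\it Proof of Theorem \ref{large}.} Put $\theta=\sqrt\rho\,\theta_1$. For any schedule, $dm=-\alpha m\,dt+\gamma_\Pi H^\top d\w B$, $m(0)=0$, and $\gamma_\Pi\le vI_n$. By It\^o's formula,
\begin{equation}\label{m2}
|m(t)|^2=\int_0^te^{-2\alpha(t-r)}\Tr(\gamma_\Pi\Pi\gamma_\Pi)dr+2\int_0^te^{-2\alpha(t-r)}m^\top\gamma_\Pi H^\top d\w B.
\end{equation}
If the rank is at most $d$, the trace is at most $dv^2=\nu^2d/n$. So $\E|m(t)|^2$ is bounded, and the last term has variance $O(v^2)=O(1/n)$. Both bounds are uniform in $t$ and over schedules.

{\it Upper bound.} Let $\lambda$ be the multiplier in the Merton market, and let $\eta$ be standard normal. Then
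$$
J^{\rm M}(\theta)=\lambda X_0+\E\ww U(e^{\theta\eta-\theta^2/2}).
$$
The function $\ww U$ is finite, convex and Lipschitz on $[0,\infty)$, since $U$ is bounded and $\w D\subseteq[0,\infty)$. Fix $\theta'>\theta$. For a schedule of rank $d$, let $\tau$ be the first time at which $\int_0^t|Hm|^2dr=\theta'^2$, with $\tau=\infty$ if there is none. By (\ref{m2}), $\P(\tau\le T)\to0$ uniformly over schedules. Also,
$$
\E_*|Z_B(T)-Z_B(\tau\wedge T)|\le\E_*\bigl[(Z_B(T)+Z_B(\tau\wedge T))\I_{\{\tau\le T\}}\bigr]=2\P(\tau\le T).
$$
After a time change, $Z_B(\tau\wedge T)$ is, under $\P_*$, the value of an exponential Brownian martingale at a stopping time bounded by $\theta'^2$. Jensen's inequality gives
$$
\E_*\ww U(Z_B(\tau\wedge T))\le\E\ww U(e^{\theta'\eta-\theta'^2/2}).
$$
Apply Proposition \ref{dual}, let $n\to\infty$, and then let $\theta'\downarrow\theta$. We obtain $\limsup J_d\le J^{\rm M}(\theta)$.

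{\it Lower bound.} Take the state $(z,\zeta)$ from (\ref{near1})--(\ref{zeta}) with $\e=1/n$. The ratio $e_\varrho/v$ tends to one uniformly in $t\in[0,T]$ and $\varrho\in[0,1]$. So (\ref{kap}) gives $2K_{d-1}\to\theta^2$. The schedule is non-random, and hence so is the first term in (\ref{m2}). Together with (\ref{mK}) and (\ref{near1}), this shows that $\int_0^T|m|^2dt\to\theta^2$ in $L_1(\P)$. By (\ref{near2}), the integrals $\int_0^T|p|^2dt$ and $\int_0^Tp^\top m\,dt$ have the same limit.

Conditioning on $\F^B_t$ gives $\E|p^\top(\ww a-m)|^2\le v\E|p|^2$. Hence $\int_0^Tp^\top\ww a\,dt\to\theta^2$ in $\P$-probability as well. Since $dw_*=\ww a\,dt+dw$, the martingale central limit theorem shows that, under $\P$, $\zeta(T)$ is asymptotically normal with mean $\theta^2/2$ and variance $\theta^2$.

The relative entropy of $\P_*$ with respect to $\P$ is bounded in $n$. Indeed, by (\ref{y}),
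$$
\E_*\ln\oo\Z^{-1}=\frac12\E_*\int_0^T|\w a|^2dt\le nv^2T^2=\nu^2T^2.
$$
So events in $\F_T$ whose $\P$-probability tends to zero also have $\P_*$-probability tending to zero. It follows that $\int_0^T|p|^2dt\to\theta^2$ in $\P_*$-probability. Hence, under $\P_*$, $\zeta(T)$ is asymptotically normal with mean $-\theta^2/2$ and variance $\theta^2$.

These two limits are the laws of $\ln\oo\Z$ in the Merton market. As in the proof of (\ref{strict}), for every $\e'>0$ that market has a finite-valued claim $\Phi(\ln\oo\Z)$ with cost less than $X_0$ and expected utility greater than $J^{\rm M}(\theta)-\e'$. Approximating the level sets by finite unions of intervals, we may assume that $\Phi$ has finitely many discontinuities. By weak convergence, $\Phi(\zeta(T))$ satisfies the same two inequalities for large $n$. Thus $\liminf J_d\ge J^{\rm M}(\theta)$. $\Box$

\subsection*{References}

\hspace*{\parindent}M. Athans, On the determination of optimal costly measurement strategies for linear stochastic systems, {\it Automatica} {\bf 8} (1972), 397--412.

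J.S. Baras, A. Bensoussan, Optimal sensor scheduling in nonlinear filtering of diffusion processes, {\it SIAM J. Control Optim.} {\bf 27} (1989), 786--813.

V.E. Bene\v s, Exact finite-dimensional filters for certain diffusions with nonlinear drift, {\it Stochastics} {\bf 5} (1981), 65--92.

T. Bj\"ork, L. Svensson, On the existence of finite-dimensional realizations for nonlinear forward rate models, {\it Mathematical Finance} {\bf 11} (2001), 205--243.

V.I. Bogachev, {\it Gaussian measures}, American Mathematical Society, Providence, 1998.

N. Bouleau, F. Hirsch, {\it Dirichlet forms and analysis on Wiener space}, de Gruyter, Berlin, 1991.

S. Brendle, Portfolio selection under incomplete information, {\it Stoch. Processes Appl.} {\bf 116} (2006), 701--723.

R.W. Brockett, Nonlinear systems and nonlinear estimation theory, Report BW 139/81, Mathematisch Centrum, Amsterdam, 1981.

N. Dokuchaev, Optimal solution of investment problems via linear parabolic equations generated by Kalman filter, {\it SIAM J. Control Optim.} {\bf 44} (2005), 1239--1258; arXiv:0804.4522.

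N. Dokuchaev, The structure of optimal portfolio strategies for continuous time markets, arXiv:1105.1488, revised version, 2014.

L.C. Evans, R.F. Gariepy, {\it Measure theory and fine properties of functions}, CRC Press, Boca Raton, 1992.

M. Hazewinkel, S.I. Marcus, H.J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, {\it Systems Control Lett.} {\bf 3} (1983), 331--340.

I. Karatzas, X. Zhao, Bayesian adaptive portfolio optimization, in {\it Option pricing, interest rates and risk management}, Cambridge University Press, 2001.

M. Kulldorff, Optimal control of favorable games with a time limit, {\it SIAM J. Control Optim.} {\bf 31} (1993), 52--69.

P. Lakner, Optimal trading strategy for an investor: the case of partial information, {\it Stoch. Processes Appl.} {\bf 76} (1998), 77--97.

J. Le Ny, E. Feron, M.A. Dahleh, Scheduling Kalman filters in continuous time, arXiv:0810.5148, 2008.

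A. Lindquist, G. Picci, Realization theory for multivariate stationary Gaussian processes, {\it SIAM J. Control Optim.} {\bf 23} (1985), 809--857.

T. Lindvall, L.C.G. Rogers, Coupling of multidimensional diffusions by reflection, {\it Ann. Probab.} {\bf 14} (1986), 860--872.

R.S. Liptser, A.N. Shiryaev, {\it Statistics of random processes. I. General theory}, 2nd ed., Springer, Berlin, 2000.

R. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, {\it Rev. Econom. Statist.} {\bf 51} (1969), 247--257.

D. Nualart, {\it The Malliavin calculus and related topics}, 2nd ed., Springer, Berlin, 2006.

S. Park, C. Yun, J. Lee, J. Shin, Minimum width for universal approximation, arXiv:2006.08859, 2020.

W. Schachermayer, M. S\^{\i}rbu, E. Taflin, In which financial markets do mutual fund theorems hold true?, {\it Finance and Stochastics} {\bf 13} (2009), 49--77.

P.E. Souganidis, T. Zariphopoulou, On the optimal portfolio problem with partial information and related mean field games with relative performance criteria, arXiv:2605.14519, 2026.

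\end{document}
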